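\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathfrak{S}_m}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Time-Varying Block Shuffles and Their Expected Models:\\
Aldous' Spectral Gap Theorem up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study products of independent random permutation matrices whose distributions change with time. At each step, $m$ agents split into random groups and every group permutes its tokens uniformly; lazy transpositions are the basic case. The expected model is a deterministic averaging dynamic. We prove that, on every time window, the singular-value gap of the law of the product, an operator of dimension $m!$, is at least an absolute constant times the gap of the $m\times m$ expected product. Thus Aldous' spectral gap theorem survives arbitrary time variation up to a constant factor, although exact equality fails. We also prove that the whole permutation is close to uniform in total variation after $O(\log m)$ windows, provided the expected model contracts by a fixed factor in each. Nothing is assumed about the network, the group sizes or the window lengths.
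\end{abstract}

\section{Introduction}\label{sec:intro}

Networked agents often coordinate by meeting in groups. If they hold divisible quantities, a group averages them, as in gossip algorithms~\cite{Boyd}. If they hold indivisible tokens, a group exchanges them, and the aim is a uniformly random arrangement. Both dynamics are products of random stochastic matrices. The first evolves a vector of length $m$, while the second is a Markov chain on $m!$ states.

Touri and Nedi\'c~\cite{TN} showed that a random model can be judged by its expected model even when its distribution varies with time. For independent models with weak feedback and a common positive steady state in expectation, ergodicity of either model is equivalent to infinite flow. Their Example~4 marks a limit of this principle: random permutation matrices may have an ergodic expected model, yet they never reach consensus. For such models one should ask about the \emph{law} of the product. For transpositions at time-invariant rates, the answer is Aldous' conjecture, proved by Caputo, Liggett and Richthammer~\cite{CLR}: the chain on all $m!$ arrangements has the same spectral gap as its expected model.

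In this paper we treat distributions that vary arbitrarily with time. The time-invariant theorem does not apply, because a single step usually has no gap at all. Replacing a product of projections by the average of its factors can cost a polynomial factor~\cite{GM}, and inserting additional lazy swaps can delay mixing~\cite{Holroyd}. The comparison must therefore be made with the expected product itself.

We consider \emph{shuffle models}. At time $k$ a random partition of the agents is drawn, independently of the past and with any distribution, and the permutation $\sigma(k)$ rearranges each block uniformly. Let $\Gamma(t,s)$ be the singular-value gap of the law of $\sigma(t-1)\cdots\sigma(s)$, and let $\gamma(t,s)$ be that of its expected matrix. Our central result (Theorem~\ref{thm:main}) gives an absolute constant $c>0$ such that
\[
c\,\gamma(t,s)\le\Gamma(t,s)\le\gamma(t,s)\qquad\text{for all } s<t,
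\]
and such that, for any times $t_0<\cdots<t_n$,
\[
\bigl\|\Law\bigl(\sigma(t_n-1)\cdots\sigma(t_0)\bigr)-\text{uniform}\bigr\|_{\TV}
\le m\exp\Bigl(-c\sum_{j=1}^n\gamma(t_j,t_{j-1})\Bigr).
\]

The contributions are: 1) a time-varying form of Aldous' theorem, in which the constant factor cannot be removed; 2) a deterministic mixing criterion for the whole permutation, in which the logarithmic number of windows cannot be reduced in general; 3) a proof that a gossip schedule symmetrizes every unitary representation at least a constant fraction as fast, in mean square, as it averages numbers (Theorem~\ref{thm:symm}); 4) a time-varying Lyapunov function that carries information from one token to many. As a special case we obtain, up to a constant factor, Caputo's extension of Aldous' conjecture to block shuffles (see~\cite{BC}).

For time-invariant transposition rates, mixing has been compared with that of one particle by Oliveira~\cite{Oliveira}, Hermon and Pymar~\cite{HP}, and Alon and Kozma~\cite{AK}. Recent work on the exclusion process includes a bound of order $(\log m)/\text{gap}$ by Alon~\cite{Alon} and the cutoff results of Hermon, Kozma and Salez~\cite{HKS}. A main tool in this area is the octopus inequality of~\cite{CLR}, which we do not use. Time variation has been analyzed for particular schedules, notably the Thorp shuffle~\cite{Morris13}, and convergence of gossip-driven symmetrization is established in~\cite{MTS}. We know of no earlier dimension-free comparison for general schedules.

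Several ingredients have precedents. Time-varying quadratic Lyapunov functions for averaging appear in~\cite{TN14}. Conditioning on the trajectories of other tokens is the idea behind Morris's chameleon process~\cite{Morris06,Oliveira}, and mean-square bounds for the resulting conditional law were used in~\cite{MRS}. We claim no novelty for the passage from most tokens to all tokens (Lemma~\ref{lem:transfer}). We recall an argument of this type from a preprint~\cite{OAI} reporting the optimal order $\log m$ for the Thorp shuffle. That reference is quoted from memory, and the lemma is proved in full below.

Section~\ref{sec:problem} defines the models and their gaps. Section~\ref{sec:lyap} introduces the Lyapunov function and applies it to functions of a limited number of tokens. Section~\ref{sec:observed} uses this to mix most of the tokens. Section~\ref{sec:whole} mixes all of them, proves the central result and gives applications. Section~\ref{sec:conclusion} concludes.

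\medskip\noindent{\bf Notation and Basic Terminology.}
Throughout, $m\ge2$ and $[m]=\{1,\dots,m\}$. We write $e_i$ for the unit vectors, $e$ for the all-ones vector, and $J=ee^T/m$. A set $Y\subseteq[m]$ has complement $\bar Y$ and indicator vector $\one_Y$. The Euclidean norm and its operator norm are both written $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $\preceq$ is the semidefinite order. We identify $\sigma$ in the symmetric group $\Sm$ with the matrix satisfying $\sigma e_i=e_{\sigma(i)}$, and we write $\tau_{ij}$ for a transposition. The uniform law on $\Sm$ is $u$, and $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$. Representations are finite-dimensional and unitary. A constant is \emph{absolute} if it depends neither on $m$ nor on the model.

\section{Problem Formulation and Terminology}\label{sec:problem}

For a partition $\alpha$ of $[m]$, let $H_\alpha\subseteq\Sm$ be the group of permutations that preserve each block. The average of the matrices in $H_\alpha$ is the matrix $W_\alpha$ that averages a vector over each block. In any representation of $\Sm$, the average over $H_\alpha$ is an orthogonal projection, which we denote by $P_\alpha$.

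\begin{definition}
A schedule is a sequence $\omega=(\alpha_1,\dots,\alpha_T)$ of random partitions, with a fixed length and any joint distribution. The shuffle driven by $\omega$ is $\sigma=\sigma_T\cdots\sigma_1$, where, given $\omega$, the $\sigma_k$ are independent and uniform on $H_{\alpha_k}$. A shuffle model is an infinite chain $\{\sigma(k)\}$ built in the same way from independent partitions $\alpha(0),\alpha(1),\dots$
\end{definition}

The token that starts at agent $i$ ends at agent $\sigma(i)$. For example, suppose that step $k$ swaps the pair $\{i,j\}$ with probability $p_{ij}(k)$ and otherwise does nothing, where $\sum_{i<j}p_{ij}(k)\le\frac12$. This is the shuffle model in which $\{i,j\}$ is the only nontrivial block with probability $2p_{ij}(k)$.

With a schedule we associate the random products
\[
\Phi_\omega=W_{\alpha_T}\cdots W_{\alpha_1},\qquad U_\omega=P_{\alpha_T}\cdots P_{\alpha_1}.
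\]
The first is the gossip dynamic with the same meetings. We have $\E\sigma=\E\Phi_\omega$, and $\E\rho(\sigma)=\E U_\omega$ in every representation $\rho$.

\begin{definition}
The gap of the law, the expected gap and the gossip gap of $\omega$ are
\[
\Gamma(\omega)=1-\max_{\rho}\|\E\rho(\sigma)\|^2,\quad
\gamma(\omega)=1-\|\E\sigma-J\|^2,\quad
\lambda(\omega)=1-\|\E[\Phi_\omega^T\Phi_\omega]-J\|,
\]
where $\rho$ ranges over the nontrivial irreducible representations of $\Sm$. For a shuffle model, $\Gamma(t,s)$ and $\gamma(t,s)$ refer to the schedule $(\alpha(s),\dots,\alpha(t-1))$.
\end{definition}

Thus $1-\Gamma$ is the worst-case factor by which the shuffle multiplies the $\chi^2$-distance of an initial law from $u$. Likewise, $1-\lambda$ is the least number such that
\begin{equation}\label{eq:ms}
\E\|\Phi_\omega x\|^2\le(1-\lambda(\omega))\|x\|^2\qquad\text{for all }x\perp e.
\end{equation}
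In a shuffle model, $\gamma(t,s)$ is computed from the expected model $\{\E\sigma(k)\}$ alone.

The following examples show how much can be expected.

\begin{example}\label{ex:four}
Let $m=4$, and let the pairs $\{1,2\},\{3,4\},\{1,3\},\{2,4\}$ meet in this order. Then $\Phi_\omega=J$, so $\gamma=1$. In the two-dimensional irreducible representation, $\tau_{12}$ and $\tau_{34}$ act as one reflection, and $\tau_{13}$ and $\tau_{24}$ as another. The two mirrors meet at angle $\pi/3$. Hence $\|U_\omega\|=\frac12$ and $\Gamma\le\frac34$, so Aldous' identity fails under time variation. $\square$
\end{example}

\begin{example}\label{ex:log}
Let a uniformly random pair meet at each step. Every window of $m$ steps has an expected gap bounded away from zero. After $\frac14m\log m$ steps, however, about $\sqrt m$ tokens are untouched, and the law is far from uniform. Order $\log m$ windows are therefore needed. $\square$
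\end{example}

Some restriction on the permutations is also needed. A uniformly random cyclic shift has expected matrix $J$, but products of such shifts never leave the cyclic group.

\section{Shuffle Model, Gossip Model and Expected Model}\label{sec:lyap}

\subsection{Basic Relations}

We first record how the three gaps are related for elementary reasons.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every schedule satisfies $\Gamma(\omega)\le\gamma(\omega)$.
\item[(b)] The quantity $1-\lambda$ is submultiplicative under concatenation of independent schedules.
\item[(c)] If the partitions in $\omega$ are independent, then $\lambda(\omega)\ge\gamma(\omega)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $e^\perp$ is a nontrivial irreducible representation. Part (b) follows from~\eqref{eq:ms}, since $\Phi_\omega$ preserves $e^\perp$.

For (c), we show by induction on the length that $2\E[\Phi^T\Phi]\preceq I+(\E\Phi)^T\E\Phi$. This is clear for the empty product. Write $\Phi=\Psi W$, where $W=W_{\alpha_1}$ is independent of $\Psi$. Put $A=\E W$ and $B=(\E\Psi)^T\E\Psi\preceq I$. Since $W=W^T=W^2$,
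\begin{align*}
2\E[\Phi^T\Phi]&\preceq\E[W(I+B)W]=A+ABA+\E[(W-A)B(W-A)]\\
&\preceq 2A-A^2+ABA\preceq I+ABA.
\end{align*}
As $ABA=(\E\Phi)^T\E\Phi$, the induction is complete. Restricting to $e^\perp$ gives (c).
\end{proof}

\subsection{A Time-Varying Lyapunov Function}

For a symmetric stochastic matrix $N$, define in any representation
\[
\Delta_N=\sum_{i<j}N_{ij}(I-\tau_{ij}).
\]
Let $\M_r$ be the space of functions on ordered $r$-tuples of distinct agents, with the action $(\sigma f)(z)=f(\sigma^{-1}z)$. On $\M_r$, the operator $\Delta_N$ is a graph Laplacian with weighted degrees at most $r$. Therefore,
\begin{equation}\label{eq:norm}
0\preceq\Delta_N\preceq 2rI\qquad\text{on }\M_r.
\end{equation}

We let the weights $N$ evolve backward in time. For a realization of $\omega$, set
\begin{equation}\label{eq:Nk}
N_T=I,\qquad N_{k-1}=W_{\alpha_k}N_kW_{\alpha_k}.
\end{equation}
Each $N_k$ is symmetric, stochastic and positive semidefinite, and $N_0=\Phi_\omega^T\Phi_\omega$. This choice is useful because of the following observation. Suppose that a matrix $d$ satisfies $d_{h(i)h(j)}=d_{ij}$ for all $h\in H_\alpha$, and that $d_{ij}=0$ whenever $i$ and $j$ share a block (including $i=j$). Then $d$ is constant on every product of two blocks, so $d=W_\alpha dW_\alpha$ and
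\begin{equation}\label{eq:trace}
\tr(Nd)=\tr(W_\alpha NW_\alpha d)\qquad\text{for every }N.
\end{equation}

\begin{lemma}\label{lem:lyap}
Let $\omega$ be a schedule and $N=\E[\Phi_\omega^T\Phi_\omega]$. For every $f\in\M_r$,
\[
\ip{f}{\Delta_Nf}\le 2r\bigl(\|f\|^2-\E\|U_\omega f\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Since $\Delta_N$ is linear in $N$, it suffices to treat one realization of $\omega$. Let $f_0=f$ and $f_k=P_{\alpha_k}f_{k-1}$. The matrix $N_{k-1}$ is invariant under conjugation by $H_{\alpha_k}$, so $\Delta_{N_{k-1}}$ commutes with $P_{\alpha_k}$. Together with~\eqref{eq:norm}, this gives
\[
\ip{f_{k-1}}{\Delta_{N_{k-1}}f_{k-1}}\le\ip{f_k}{\Delta_{N_{k-1}}f_k}+2r\|f_{k-1}-f_k\|^2 .
\]
Let $d_{ij}=\ip{f_k}{(I-\tau_{ij})f_k}$ for $i\ne j$, and $d_{ii}=0$. The vector $f_k$ is fixed by $H_{\alpha_k}$, so~\eqref{eq:trace} applies to $d$. It yields
\[
\ip{f_k}{\Delta_{N_{k-1}}f_k}=\tfrac12\tr(N_{k-1}d)=\tfrac12\tr(N_kd)=\ip{f_k}{\Delta_{N_k}f_k}.
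\]
Now sum over $k$, using $\Delta_{N_T}=0$ and $\|f_{k-1}-f_k\|^2=\|f_{k-1}\|^2-\|f_k\|^2$.
\end{proof}

The length of the schedule has disappeared from the estimate, at the price of a factor $r$. We recover this factor next.

\subsection{Representations of Low Level}

The \emph{level} of an irreducible representation is the least $r$ such that it embeds in $\M_r$. The space $\M_{m-1}$ is the regular representation, so every nontrivial irreducible representation has level between $1$ and $m-1$.

\begin{theorem}\label{thm:low}
Let $\omega$ be a schedule with $\lambda(\omega)\ge1-\epsilon$. In every irreducible representation of level $r\ge1$,
\[
\E\|U_\omega f\|^2\le\Bigl(\frac12+\epsilon+\frac{r}{2m}\Bigr)\|f\|^2 .
\]
\end{theorem}

\begin{proof}
Realize the representation inside $\M_r$, and let $N=\E[\Phi_\omega^T\Phi_\omega]$, so that $\|N-J\|\le\epsilon$. Given a slot $p\in[r]$ and an $(r-1)$-tuple $y$, define a vector $v=v^{p,y}$ as follows. For $i\notin y$, let $v_i$ be the value of $f$ at the tuple obtained by inserting $i$ in slot $p$. For $i\in y$, let $v_i=0$. Summation over slot $p$ is an equivariant map from $\M_r$ to $\M_{r-1}$, so it vanishes on an irreducible subspace of level $r$. Hence $v\perp e$, and
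\begin{align*}
\sum_{i<j,\ i,j\notin y}N_{ij}|v_i-v_j|^2
&=\ip{v}{(I-N)v}-\sum_{i\notin y}|v_i|^2\sum_{j\in y}N_{ij}\\
&\ge(1-\epsilon)\|v\|^2-\sum_{i\notin y}|v_i|^2\sum_{j\in y}N_{ij}.
\end{align*}
Sum this over $p$ and $y$. The left side becomes the part of
\[
\ip{f}{\Delta_Nf}=\frac12\sum_{i<j}N_{ij}\sum_z|f(z)-f(\tau_{ij}z)|^2
\]
in which exactly one of $i,j$ belongs to $z$. Consequently,
\[
\ip{f}{\Delta_Nf}\ge r(1-\epsilon)\|f\|^2-\sum_z|f(z)|^2\sum_{i,j\in z}N_{ij}.
\]
The last inner sum equals $\one_z^TN\one_z$, which is at most $r^2/m+\epsilon r$. Thus $\ip{f}{\Delta_Nf}\ge r(1-2\epsilon-r/m)\|f\|^2$, and Lemma~\ref{lem:lyap} completes the proof.
\end{proof}

From now on, $\epsilon=10^{-3}$, and an \emph{epoch} is a schedule with $\lambda(\omega)\ge1-\epsilon$. By Theorem~\ref{thm:low} and Jensen's inequality, every epoch satisfies
\begin{equation}\label{eq:092}
\|\E U_\omega\|\le0.92\qquad\text{at all levels }1\le r\le 2m/3 .
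\end{equation}
Theorem~\ref{thm:low} degenerates as $r$ approaches $m$. We will reach the remaining levels through a bound in total variation.

\section{Model with Observed Tokens}\label{sec:observed}

In this section we reveal the trajectories of some tokens and show that a further token still mixes.

\subsection{The Conditional Dynamics}

Fix a set $Y_0\subseteq[m]$, and call the tokens that start in $Y_0$ \emph{hidden}. Given the schedule, draw independent uniform elements $h_k\in H_{\alpha_k}$ and put $Y_k=h_kY_{k-1}$. Let $\G$ be the sigma-algebra generated by the initial data, the schedule and all the $h_k$. Given $\G$, draw $g_1,\dots,g_T$ independently, with $g_k$ uniform among the elements of $H_{\alpha_k}$ that fix $\bar Y_{k-1}$ pointwise.

Set $\sigma_k=h_kg_k$. Given the schedule, the earlier draws and $g_k$, the element $h_k$ is uniform on $H_{\alpha_k}$, and so is $\sigma_k$. Hence $\sigma=\sigma_T\cdots\sigma_1$ is the shuffle driven by $\omega$, whatever $Y_0$ is. The set $\sigma Y_0=Y_T$ and the restriction of $\sigma$ to $\bar Y_0$ are both $\G$-measurable.

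Let $x(0)\in\R^m$ vanish outside $Y_0$, and define $x(k)=\E[\sigma_k\cdots\sigma_1x(0)\mid\G]$. Then
\begin{equation}\label{eq:cond}
Y_k=h_kY_{k-1},\qquad x(k)=h_k\,\bar x(k-1),
\end{equation}
where $\bar x(k-1)$ is obtained by averaging $x(k-1)$ over $B\cap Y_{k-1}$ for each block $B$ of $\alpha_k$. In particular, $(Y_k,x(k))$ depends only on the initial data and the first $k$ steps. The weights~\eqref{eq:Nk} provide a Lyapunov function for this dynamic as well.

\begin{lemma}\label{lem:cond}
Let $N=\E[\Phi_\omega^T\Phi_\omega]$, and start~\eqref{eq:cond} from a deterministic pair $(Y,x)$, where $x$ vanishes outside $Y$. Then
\begin{equation}\label{eq:diss}
\E\|x(T)\|^2\le\|x\|^2-\sum_{i\in Y}[N\one_Y]_i\,x_i^2+x^TNx,
\end{equation}
and, for all $j\in Z\subseteq[m]$,
\begin{equation}\label{eq:dom}
\E\bigl[1_{\{Y_T=Z\}}\,x_j(T)^2\bigr]\le\sum_{i\in Y}x_i^2\,\prob\bigl(\sigma Y=Z,\ \sigma(i)=j\bigr).
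\end{equation}
\end{lemma}

\begin{proof}
Relation~\eqref{eq:dom} follows from $x_j(T)^2\le\E[(\sigma x)_j^2\mid\G]$.

For~\eqref{eq:diss}, linearity in $N$ allows us to fix a realization of $\omega$. Define
\[
Q_k(Z,v)=\sum_{i<j,\ i,j\in Z}[N_k]_{ij}(v_i-v_j)^2 .
\]
Since $N_k\succeq0$, we have $Q_k(Z,v)\le v^T(I-N_k)v\le\|v\|^2$.

Condition on the state $(Z,v)$ at time $k-1$. The next state is $(hZ,h\bar v)$ with $h$ uniform on $H_{\alpha_k}$. The quadratic form $Q_{k-1}(Z,\cdot)$ is invariant under permutations within the sets $B\cap Z$, and $\bar v$ is the average of $v$ over these permutations. Therefore,
\[
Q_{k-1}(Z,v)=Q_{k-1}(Z,\bar v)+Q_{k-1}(Z,v-\bar v)\le Q_{k-1}(Z,\bar v)+\|v\|^2-\|\bar v\|^2 .
\]
The matrix with entries $d_{ij}=\E\bigl[1_{\{i,j\in hZ\}}([h\bar v]_i-[h\bar v]_j)^2\bigr]$ is $H_{\alpha_k}$-invariant and vanishes within blocks. By~\eqref{eq:trace} and the invariance of $N_{k-1}$,
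\[
\E Q_k(hZ,h\bar v)=\E Q_{k-1}(hZ,h\bar v)=Q_{k-1}(Z,\bar v).
\]
Taking expectations and summing over $k$, with $Q_T=0$, we obtain $Q_0(Y,x)\le\|x\|^2-\E\|x(T)\|^2$. Expanding the squares in $Q_0(Y,x)$ gives~\eqref{eq:diss}.
\end{proof}

\subsection{Mixing of Most Tokens}

By~\eqref{eq:diss}, an epoch shrinks $x$ unless $x$ is concentrated on agents for which $[N\one_Y]_i$ is small. Such agents are rare, but they may be present for typical sets $Y$. We use~\eqref{eq:092} and~\eqref{eq:dom} to show that $x$ cannot remain concentrated on them.

\begin{lemma}\label{lem:tagged}
Let $m\ge15$ and $m/5\le w\le m$. Let $Y_0$ be a uniform $w$-element subset of $[m]$ and $i_0$ a uniform element of $Y_0$, chosen independently of the schedule. Start~\eqref{eq:cond} from $x(0)=e_{i_0}-\one_{Y_0}/w$. After $q$ independent epochs, the state satisfies $\E\|x\|^2\le2\,(0.95)^q$.
\end{lemma}

\begin{proof}
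Let $(Y^t,x^t)$ be the state after $t$ epochs. The set $Y^t$ is uniform, and $x^t\perp e$. Give the set $\Omega=\{(Y,i): i\in Y,\ |Y|=w\}$ its uniform probability measure, and define
\[
\varphi_t(Y,i)=w\,\E\bigl[(x^t_i)^2\mid Y^t=Y\bigr],\qquad
a_t=\|\varphi_t\|_{L^1(\Omega)},\qquad b_t=\|\varphi_t\|_{L^2(\Omega)} .
\]
Then $a_t=\E\|x^t\|^2$. Also $\varphi_0\equiv1-1/w$, so $a_0,b_0\le1$. Let $\omega$ be epoch $t+1$, which is independent of $(Y^t,x^t)$, and let $N=\E[\Phi_\omega^T\Phi_\omega]$.

We first estimate $a_{t+1}$. Call $(Y,i)$ bad if $[N\one_Y]_i<\frac1{10}$. Since $\|N\one_Y-\frac wme\|^2\le\epsilon^2w$ and $\frac wm\ge\frac15$, each $Y$ has at most $100\epsilon^2w$ bad agents. The bad set thus has measure at most $100\epsilon^2$. By the Cauchy--Schwarz inequality, the integral of $\varphi_t$ over it is at most $10\epsilon b_t$. Moreover, $x^TNx\le\epsilon\|x\|^2$ for $x\perp e$. Hence~\eqref{eq:diss} gives
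\begin{equation}\label{eq:a}
a_{t+1}\le a_t-\tfrac1{10}(a_t-10\epsilon b_t)+\epsilon a_t=0.901\,a_t+0.001\,b_t .
\end{equation}

We next estimate $b_{t+1}$. By~\eqref{eq:dom}, we have $0\le\varphi_{t+1}\le(\E U_\omega)\varphi_t$ pointwise, where $U_\omega$ acts on $L^2(\Omega)$. The set $\Omega$ is an equivariant image of the set of $w$-tuples. It is also an equivariant image of the set of $(m-w+1)$-tuples, by listing $i$ and then $\bar Y$. Therefore, every irreducible component of $L^2(\Omega)$ has level at most $(m+1)/2\le2m/3$. The action on $\Omega$ is transitive, so the only invariant functions are the constants. Separating the mean of $\varphi_t$ and using~\eqref{eq:092}, we obtain
\begin{equation}\label{eq:b}
b_{t+1}\le a_t+0.92\,b_t .
\end{equation}

Relations~\eqref{eq:a} and~\eqref{eq:b} imply $a_{t+1}+b_{t+1}/25\le0.95\,(a_t+b_t/25)$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:most}
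Let $m\ge15$, and let $\sigma$ be the shuffle driven by $q$ independent epochs. For $Y\subseteq[m]$, let $\delta(Y)$ be the total variation distance between the law of $\sigma|_{\bar Y}$ and the uniform law on injections $\bar Y\to[m]$. If $Y$ is uniform among the sets of a given size $w\ge m/5$, then
\[
\E\,\delta(Y)\le m^{3/2}(0.98)^q .
\]
\end{theorem}

\begin{proof}
Take a uniform ordering $i_1,\dots,i_m$ of the agents, independent of $\sigma$, and let $\bar Y=\{i_1,\dots,i_{m-w}\}$. Consider the conditional law of $\sigma(i_\ell)$ given the ordering and $\sigma(i_1),\dots,\sigma(i_{\ell-1})$. Let $\delta_\ell$ be its total variation distance from the uniform law on the remaining positions. Coupling the coordinates one at a time gives $\E\delta(Y)\le\sum_{\ell\le m-w}\E\delta_\ell$.

Fix $\ell$, and apply Lemma~\ref{lem:tagged} with $Y_0=\{i_\ell,\dots,i_m\}$ and $i_0=i_\ell$, counting the ordering among the initial data. The final vector $x$ is the conditional law of $\sigma(i_\ell)$ given $\G$, minus the uniform law on $\sigma Y_0$. The sigma-algebra $\G$ contains all the information used to define $\delta_\ell$. By Jensen's inequality,
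\[
\E\delta_\ell\le\tfrac12\E\|x\|_1\le\tfrac12\sqrt{2m\,(0.95)^q}\le\sqrt m\,(0.98)^q.\qedhere
\]
\end{proof}

\section{Mixing of the Whole Permutation}\label{sec:whole}

\subsection{Preliminary Result}

For a function $\mu$ on $\Sm$, let $\hat\mu(\rho)=\sum_\sigma\mu(\sigma)\rho(\sigma)$, and let $D_\rho$ be the dimension of $\rho$. The transform of a convolution is the product of the transforms. As in~\cite{DS}, the Cauchy--Schwarz inequality and Plancherel's formula give
\begin{equation}\label{eq:planch}
\|\mu\|_1^2\le m!\,\|\mu\|^2=\sum_\rho D_\rho\|\hat\mu(\rho)\|_{\HS}^2,
\end{equation}
where the sum is over the irreducible representations. We also use a theorem of Liebeck and Shalev~\cite{LS}: for each fixed $s>0$,
\begin{equation}\label{eq:LS}
\sum_\rho D_\rho^{-s}=2+O(m^{-s})\qquad\text{as }m\to\infty .
\end{equation}
The term $2$ comes from the trivial and sign representations. In particular, $\zeta=\sup_m\sum_\rho D_\rho^{-1}$ is finite.

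\begin{lemma}\label{lem:transfer}
Partition $[m]$ into nonempty sets $Y_1,\dots,Y_4$, and let $K_j$ be the group of permutations that fix $\bar Y_j$ pointwise. Let $\mu\ge0$ have total mass at most $1$, and suppose that $\mu(\sigma K_j)\le2|K_j|/m!$ for all $\sigma$ and $j$. Then $\|\hat\mu(\rho)\|_{\HS}^2\le8\zeta D_\rho^{-1/4}$ for every irreducible $\rho$.
\end{lemma}

\begin{proof}
Let $\chi$ be an irreducible character of $K_j$ of degree $d$. Let $\psi$ equal $d\bar\chi/|K_j|$ on $K_j$ and vanish elsewhere. Then $\|\psi\|^2=d^2/|K_j|$, and $\hat\psi(\rho)$ is the orthogonal projection onto the $\chi$-isotypic subspace of $\rho$. Right convolution by $\psi$ acts separately on each coset $C=\sigma K_j$, so
\[
\|\mu*\psi\|^2\le\sum_C\mu(C)^2\|\psi\|^2\le 2d^2/m! .
\]
By~\eqref{eq:planch}, it follows that $D_\rho\|\hat\mu(\rho)\hat\psi(\rho)\|_{\HS}^2\le2d^2$. Let $\Pi_j$ be the sum of these projections over all characters of $K_j$ with $d\le D_\rho^{1/4}$. For such characters $d^2\le D_\rho^{3/4}/d$, and hence
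\[
\|\hat\mu(\rho)\Pi_j\|_{\HS}^2\le2\zeta D_\rho^{-1/4}.
\]

The restriction of $\rho$ to $K_1\times\cdots\times K_4$ is an orthogonal sum of tensor products of four irreducible representations. In each summand the four dimensions have product at most $D_\rho$, so one of them is at most $D_\rho^{1/4}$. Therefore $I\preceq\sum_j\Pi_j$, which gives $\|\hat\mu(\rho)\|_{\HS}^2\le\sum_j\|\hat\mu(\rho)\Pi_j\|_{\HS}^2$.
\end{proof}

\subsection{Sufficient Condition for Mixing}

\begin{theorem}\label{thm:mix}
There is an absolute constant $c_0\in(0,1]$ with the following property. If $\omega_1,\dots,\omega_n$ are independent schedules and $\sigma$ is the shuffle driven by their concatenation, then
\[
\|\Law(\sigma)-u\|_{\TV}\le m\exp\Bigl(-c_0\sum_{j=1}^n\lambda(\omega_j)\Bigr).
\]
\end{theorem}

\begin{proof}
We claim that there is an integer $L\le C\log m$, with $C$ absolute, such that any $L$ independent epochs produce a law within $\ell^1$-distance $1/m$ of $u$.

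Suppose first that $m\ge15$. Choose $q=O(\log m)$ with $8m^{3/2}(0.98)^q\le m^{-2}$, and let $\mu$ be the law produced by $q$ independent epochs. Split $[m]$ at random into four parts whose sizes differ by at most one. Each part has at least $m/5$ elements. By Theorem~\ref{thm:most}, some such partition satisfies $\sum_j\delta(Y_j)\le4m^{3/2}(0.98)^q$.

Specifying $\sigma|_{\bar Y_j}$ is the same as specifying the coset $\sigma K_j$. Hence the cosets of $K_j$ whose $\mu$-mass exceeds twice their uniform mass have total $\mu$-mass at most $2\delta(Y_j)$. Deleting these cosets for every $j$ leaves a measure $\mu'\le\mu$ that satisfies the hypothesis of Lemma~\ref{lem:transfer}, with $\|\mu-\mu'\|_1\le m^{-2}$.

The sign representation needs a separate bound. There $U_\omega=0$ unless all blocks of all partitions are singletons, in which case $U_\omega=1$ and $\Phi_\omega=I$. By~\eqref{eq:ms}, this happens in an epoch with probability at most $\epsilon$. Thus $|\widehat{\mu'}(\mathrm{sign})|\le\epsilon^q+m^{-2}\le2m^{-2}$.

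Now take $16$ consecutive groups of $q$ epochs, with laws $\mu_1,\dots,\mu_{16}$, and truncate each law as above. The convolution $\nu=\mu'_{16}*\cdots*\mu'_1$ has mass $z\ge1-16m^{-2}$. By~\eqref{eq:planch}, Lemma~\ref{lem:transfer} and~\eqref{eq:LS},
\[
\|\nu-zu\|_1^2\le4m^{-4}+(8\zeta)^{16}\sum_{\rho:\,D_\rho>1}D_\rho^{-3}=O(m^{-3}).
\]
It follows that $\|\mu_{16}*\cdots*\mu_1-u\|_1\le32m^{-2}+O(m^{-3/2})$. This proves the claim for $m\ge m_0$, where $m_0$ is absolute.

For $m<m_0$, Lemma~\ref{lem:basic}(b) shows that a bounded number of epochs forms a schedule with $\lambda\ge1-1/(4m_0)$. For this schedule, Theorem~\ref{thm:low} gives $\|\E U_\omega\|^2\le1-1/(4m_0)$ at every level $1\le r\le m-1$. By~\eqref{eq:planch}, a bounded number of such schedules proves the claim.

Finally, let $\Lambda=\sum_j\lambda(\omega_j)$. Group consecutive schedules until the sum of their gaps first reaches $7$. Each such sum is less than $8$. Each group is an epoch, by Lemma~\ref{lem:basic}(b) and $\exp(-7)<\epsilon$. We thus obtain at least $\lfloor\Lambda/8\rfloor$ independent epochs. Probability measures satisfy $\mu*\nu-u=(\mu-u)*(\nu-u)$, and further steps cannot increase the distance to $u$. The claim therefore gives
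\[
\|\Law(\sigma)-u\|_{\TV}\le m^{-\lfloor\Lambda/(8L)\rfloor}\le m\exp\bigl(-\Lambda/(8C)\bigr).\qedhere
\]
\end{proof}

\subsection{Comparison with the Expected Model}

Repeating a schedule removes the prefactor $m$ and yields a contraction at every level. No independence is required within the schedule.

\begin{theorem}\label{thm:symm}
Let $\omega$ be any schedule. In every representation of $\Sm$, and for every $f$ orthogonal to the invariant vectors,
\[
\E\|U_\omega f\|^2\le\Bigl(1-\frac{c_0}{2}\lambda(\omega)\Bigr)\|f\|^2 .
\]
\end{theorem}

\begin{proof}
We may assume that the representation $\rho$ is irreducible and nontrivial. Let $B=\E[U_\omega^*U_\omega]$, and let $\tilde\omega=(\alpha_1,\dots,\alpha_T,\alpha_T,\dots,\alpha_1)$. Then $\E U_{\tilde\omega}=B$ and $\Phi_{\tilde\omega}=\Phi_\omega^T\Phi_\omega$. Since $\Phi_\omega^T$ is a contraction, \eqref{eq:ms} gives $\lambda(\tilde\omega)\ge\lambda(\omega)$.

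Let $\mu$ be the law produced by $n$ independent copies of $\tilde\omega$. Then $\hat\mu(\rho)=B^n$ and $\hat u(\rho)=0$. As $B$ is self-adjoint, Theorem~\ref{thm:mix} yields
\[
\|B\|^n=\|\hat\mu(\rho)-\hat u(\rho)\|\le\|\mu-u\|_1\le2m\exp(-c_0n\lambda(\omega)).
\]
Taking $n$th roots and letting $n\to\infty$, we get $\|B\|\le\exp(-c_0\lambda(\omega))\le1-c_0\lambda(\omega)/2$.
\end{proof}

We can now state the central result.

\begin{theorem}[Expected Model Theorem]\label{thm:main}
There is an absolute constant $c>0$ such that every shuffle model $\{\sigma(k)\}$ on $m\ge2$ agents has the following properties.
\begin{enumerate}
\item[(a)] For all $s<t$, we have $c\,\gamma(t,s)\le\Gamma(t,s)\le\gamma(t,s)$.
\item[(b)] For all deterministic times $t_0<t_1<\cdots<t_n$,
\[
\bigl\|\Law\bigl(\sigma(t_n-1)\cdots\sigma(t_0)\bigr)-u\bigr\|_{\TV}\le m\exp\Bigl(-c\sum_{j=1}^n\gamma(t_j,t_{j-1})\Bigr).
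\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c=c_0/4$. The upper bound in (a) is Lemma~\ref{lem:basic}(a). Since $\|(\E U_\omega)f\|^2\le\E\|U_\omega f\|^2$, Theorem~\ref{thm:symm} gives $\Gamma\ge c_0\lambda/2$, and Lemma~\ref{lem:basic}(c) gives $\lambda\ge\gamma/2$. Part (b) follows from Theorem~\ref{thm:mix} and Lemma~\ref{lem:basic}(c).
\end{proof}

Example~\ref{ex:four} shows that (a) fails with $c=1$. Example~\ref{ex:log} shows that the prefactor in (b) cannot be replaced by $m^{o(1)}$.

The qualitative content of the theorem is an infinite flow theorem for shuffle models. Following~\cite{TN}, a chain $\{A(k)\}$ has \emph{infinite flow} if $\sum_k\sum_{i\in S,j\in\bar S}(A_{ij}(k)+A_{ji}(k))=\infty$ for every nonempty proper subset $S$ of $[m]$. It is \emph{ergodic} if its backward products converge to a rank-one matrix from every starting time.

\begin{corollary}
For a shuffle model, the following are equivalent:
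\begin{enumerate}
\item[(a)] For every $s$, the law of $\sigma(t-1)\cdots\sigma(s)$ tends to $u$ as $t\to\infty$.
\item[(b)] The model has infinite flow almost surely.
\item[(c)] The expected model has infinite flow.
\item[(d)] The expected model is ergodic.
\end{enumerate}
\end{corollary}

\begin{proof}
Conditions (b) and (c) are equivalent for every independent model~\cite[Theorem~3]{TN}. The expected matrices are doubly stochastic with diagonal entries at least $1/m$, and for such a chain (c) and (d) are equivalent~\cite[Corollary~2]{TN}. Taking expectations shows that (a) implies (d). Under (d), the expected products tend to $J$. Time can then be divided into windows with $\gamma\ge\frac12$, and Theorem~\ref{thm:main}(b) gives (a).
\end{proof}

We close with three applications of the quantitative statements.

\medskip\noindent\textit{Token Exchange on Time-Varying Networks.}\quad
Let pairs of agents meet in a deterministic order, and let each pair swap its tokens with probability $\frac12$. Divide time into windows in each of which the meetings form a connected graph. The expected matrices are doubly stochastic, with positive diagonals and all nonzero entries at least $\frac12$. By~\cite[Lemma~5]{NOOT}, each window then has $\gamma\ge1/(4m^2)$. Hence the whole permutation is within $\delta$ of uniform after $O(m^2\log(m/\delta))$ windows, regardless of their lengths and of the order of the meetings.

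Any better estimate for averaging transfers in the same way. For instance, let $m=2^d$. Then $d$ steps of the Thorp shuffle amount to matching the agents along each coordinate of $\{0,1\}^d$ in turn, so $\Phi_\omega=J$. These $d$ steps therefore have $\Gamma\ge c$, and $O(d^2)$ steps mix the deck. This is smaller than the bound $O(d^3)$ of~\cite{Morris13}, but does not reach the order $d$ mentioned in Section~\ref{sec:intro}.

\medskip\noindent\textit{Symmetrization and Quantum Gossip.}\quad
In the symmetrization algorithms of~\cite{MTS} with equal weights, a meeting replaces the state $f$ by $P_\alpha f$. In quantum gossip, $f$ is the density matrix of $m$ identical subsystems, on which $\Sm$ acts unitarily for the Hilbert--Schmidt norm. By Theorem~\ref{thm:symm}, the mean-square distance to the symmetrized state contracts by the factor $1-c_0\lambda(\omega)/2$. Thus every guarantee of the form~\eqref{eq:ms} for scalar gossip carries over, with a constant that depends neither on $m$ nor on the dimension of the subsystems.

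\medskip\noindent\textit{i.i.d.\ Models.}\quad
For a single random partition $\alpha$, we have $\lambda=1-\|\E W_\alpha-J\|$, the ordinary spectral gap of the walk of one token. Since $\E\|P_\alpha f\|^2=\ip{f}{(\E P_\alpha)f}$, Theorem~\ref{thm:symm} shows that the reversible chain on $\Sm$ has spectral gap between $c_0\lambda/2$ and $\lambda$. By Theorem~\ref{thm:mix}, it mixes in $O(\lambda^{-1}\log m)$ steps. When $\alpha$ has a single nontrivial block, Caputo's conjecture~\cite{BC} asserts that the two gaps are equal. Here they agree up to an absolute factor, for all block sizes.

\section{Conclusion}\label{sec:conclusion}

For independent, time-varying block shuffles, the expected model determines the singular-value gap of the law of the product up to an absolute constant, on every window. It also bounds the mixing time of the whole permutation, with a logarithmic loss that cannot be avoided in general. The main tool is a quadratic form whose weights follow the gossip dynamic backward in time, so that the length of a window never enters.

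Two questions remain open. We have not estimated the best constant in Theorem~\ref{thm:main}(a), beyond the upper bound $\frac34$. Our bounds also give no additional credit to a window in which the expected model contracts by a power of $m$. We do not know whether a bounded number of such windows always mixes the whole permutation.

\begin{thebibliography}{99}

\bibitem{Alon} G.~Alon, ``Spectral comparison on Specht modules and mixing of the interchange process,'' arXiv:2610.22151, 2026.

\bibitem{AK} G.~Alon and G.~Kozma, ``Comparing with octopi,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~56, 2020.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, 2006.

\bibitem{BC} A.~Bristiel and P.~Caputo, ``Entropy inequalities for random walks and permutations,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~60, 2024.

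\bibitem{CLR} P.~Caputo, T.~M. Liggett, and T.~Richthammer, ``Proof of Aldous' spectral gap conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~23, 2010.

\bibitem{DS} P.~Diaconis and M.~Shahshahani, ``Generating a random permutation with random transpositions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~57, 1981.

\bibitem{GM} J.~Gaitonde and E.~Mossel, ``Comparison theorems for the mixing times of systematic and random scan dynamics,'' arXiv:2410.11136, 2024.

\bibitem{HKS} J.~Hermon, G.~Kozma, and J.~Salez, ``Universality of cutoff for the exclusion process,'' arXiv:2609.31187, 2026.

\bibitem{HP} J.~Hermon and R.~Pymar, ``The exclusion process mixes (almost) faster than independent particles,'' \emph{Ann. Probab.}, vol.~48, 2020.

\bibitem{Holroyd} A.~E. Holroyd, ``Some circumstances where extra updates can delay mixing,'' \emph{J. Stat. Phys.}, vol.~145, 2011.

\bibitem{LS} M.~W. Liebeck and A.~Shalev, ``Fuchsian groups, coverings of Riemann surfaces, subgroup growth, random quotients and random walks,'' \emph{J. Algebra}, vol.~276, 2004.

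\bibitem{MTS} L.~Mazzarella, F.~Ticozzi, and A.~Sarlette, ``Extending robustness and randomization from consensus to symmetrization algorithms,'' \emph{SIAM J. Control Optim.}, vol.~53, 2015.

\bibitem{Morris06} B.~Morris, ``The mixing time for simple exclusion,'' \emph{Ann. Appl. Probab.}, vol.~16, 2006.

\bibitem{Morris13} B.~Morris, ``Improved mixing time bounds for the Thorp shuffle,'' \emph{Combin. Probab. Comput.}, vol.~22, 2013.

\bibitem{MRS} B.~Morris, P.~Rogaway, and T.~Stegers, ``How to encipher messages on a small domain,'' in \emph{Advances in Cryptology (CRYPTO)}, 2009.

\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009. Numbering as in arXiv:0711.4179.

\bibitem{Oliveira} R.~I. Oliveira, ``Mixing of the symmetric exclusion processes in terms of the corresponding single-particle random walk,'' \emph{Ann. Probab.}, vol.~41, 2013.

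\bibitem{OAI} OpenAI, preprint on optimal-order mixing of the Thorp shuffle, 2026 (quoted from memory; no result of it is used).

\bibitem{TN} B.~Touri and A.~Nedi\'c, ``On ergodicity, infinite flow and consensus in random models,'' arXiv:1001.1890, 2010.

\bibitem{TN14} B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.

\end{thebibliography}
\end{document}
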